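# The hidden roughness penalty of pre-whitening in function-on-scalar regression

Claude

*Autonomous unpublished manuscript*

Pre-whitened B-spline estimators for function-on-scalar regression have been justified by assuming that the coefficient functions are themselves splines. We ask what is estimated when they are merely smooth. We take a fixed number of predictors, equally spaced knots, and Gaussian errors made up of a smooth process, a regular stationary process and measurement error. The basis size $K$ and grid size $D$ diverge, with $K/D\to0$. Pre-whitening then imposes a roughness penalty that appears nowhere in the fitting criterion. Its weight is explicit and does not involve the number of curves. A non-polynomial coefficient function in the reproducing kernel Hilbert space of the errors is recovered if and only if this weight tends to zero, in which case the variance advantage over ordinary least squares also vanishes. For cubic splines and Matérn errors, the requirement ranges from $K\to\infty$, through $K\gg\log D$, to $K\gg D^{1/8}$. With far fewer grid points than curves and suitable tuning, we also find the limit of every iterate of the algorithm that alternates group selection with raw covariance estimation. Any bias grows at each pass, and the algorithm can end at the empty model. Projecting before whitening removes these failures.

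**Keywords:** generalized least squares; group MCP; pre-whitening; reproducing kernel Hilbert space; splines

## 1 Introduction

Residual curves in regression models with functional responses are usually strongly correlated. A common remedy is to expand the coefficient functions in a basis and pre-whiten both the responses and the basis. The expansion is an approximation, and its error is ordinarily regarded as harmless because it is small. Whitening, however, magnifies the rapid oscillations that make up this error. This article determines the consequences.

Our starting point is Chen et al. (2016), who combine pre-whitening with the group minimax concave penalty (MCP) and propose re-estimating the covariance iteratively. They use B-splines with no roughness penalty. Their oracle theory holds the grid fixed and assumes that the true coefficient functions lie in the spline space. We let the grid and the basis grow, and ask what the procedure estimates without that assumption.

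Generalized least squares with a basis expansion is also used by Reiss et al. (2010) and Ghosal et al. (2022), among others. The longitudinal literature is reassuring: for clusters of bounded size, Zhu et al. (2008) showed that the asymptotic bias of regression splines does not depend on the working correlation, while the true correlation minimizes the variance. The closest warning comes from spatial statistics. For one random field and one covariate, Bolin & Wallin (2024) proved that the generalized least squares coefficient tends to zero if the true mean lies in the Cameron–Martin space of the errors and the covariate does not. Gilbert et al. (2024) and Bolin (2026) give related infill results for a fixed set of covariates. These results do not cover a growing basis, whose misspecification vanishes while whitening magnifies it more and more.

Our main contribution is the limit of these two competing effects. It solves a smoothing problem with an explicit smoothing parameter, and it ranges continuously from the true function to a single polynomial. This gives a necessary and sufficient condition for consistency and shows that the conclusion of Zhu et al. does not extend to dense grids. We then derive the consequences for variance, variable selection and iteration.

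Section 2 states the results and gives a remedy. Section 3 applies them to principal component and Matérn covariances, and Section 4 discusses their scope. All proofs are in the Supporting information.

## 2 Methodology

### 2.1 Estimation for models with correlated errors

For $i=1,\dots,n$ and grid points $t_d\in[(d-1)/D,d/D]$, $d=1,\dots,D$, we observe

$$y_i(t_d)=\sum_{j=1}^p x_{ij}\beta_j(t_d)+e_i(t_d).$$

The design matrix $X$ is non-random. The error vectors are independent $N(0,\Sigma)$, where

$$\Sigma=\{G(t_d,t_{d'})\}_{d,d'}+\sigma^2I .$$

We hold $p$, $\beta_1,\dots,\beta_p$, $G$ and $\sigma>0$ fixed.

Let $\mathbb S$ be the $K$-dimensional space of splines of order $m\ge2$ on $[0,1]$, with simple knots at multiples of $h=1/(K-m+1)$. Cubic splines have $m=4$. Let $\mathbb P$ be the polynomials of degree less than $m$, and $W^l$ the $L^2$ Sobolev space of order $l$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. Identifying a function with its vector of grid values, put

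$$\|f\|_D^2=D^{-1}f^Tf,\qquad |f|_M^2=f^TM^{-1}f$$

for positive definite $M$. Let $\Pi_M$ be the projection onto $\mathbb S$ in the norm $|\cdot|_M$. Thus $P=\Pi_I$ is the ordinary least squares (OLS) projection and $\Pi=\Pi_\Sigma$ is the pre-whitened one.

Given a whitening covariance $M$, the criterion of Chen et al. (2016) is

$$\frac12\sum_{i=1}^n\Big|y_i-\sum_jx_{ij}s_j\Big|_M^2+nD\sum_j p_\lambda(\|B_j\|_2),\qquad s_j\in\mathbb S. \tag{1}$$

Here $B_j$ contains the B-spline coefficients of $s_j$, and $p_\lambda(x)=\int_0^x(\lambda-v/\gamma)_+\,dv$ is the MCP (Zhang, 2010), with $\gamma>0$ fixed. Throughout, the estimator $\hat\beta$ is any global minimizer of (1).

We use the following conditions as $n\to\infty$.

1. $\Lambda_n=X^TX/n$ tends to a positive definite matrix $\Lambda$.
2. $K\to\infty$ and $K/D\to0$.
3. The covariance function is
$$G(s,t)=G_0(s,t)+\frac1{2\pi}\int e^{i\omega(s-t)}g(\omega)\,d\omega .$$
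Here $G_0$ is the covariance of a centred process $z_0$ with $E\|z_0\|_{W^m}^2<\infty$. The function $g\ge0$ is even and continuously differentiable, with $g(\omega)\le c/(1+\omega^2)$ and $(1+|\omega|)|g'(\omega)|\le c\,g(\omega)$ for some $c$. Either component may be zero.
4. The rescaled tuning parameter $\mu=\sqrt D\lambda$ satisfies $\mu\to0$ and $n\mu^2/K\to\infty$.

Condition 3 covers smooth non-stationary covariances of any rank, Matérn covariances with smoothness $\nu\ge1/2$, and their sums. For fixed $K$ and $D$, Condition 4 is the tuning condition of Chen et al.

### 2.2 The function estimated by pre-whitening

Let $H$ be the reproducing kernel Hilbert space of $G$, and write $G_t=G(\cdot,t)$. With $\omega_k=2\pi k/h$, define

$$\tau_n=\sum_{k\in\mathbb Z\setminus\{0\}}\frac{1}{\omega_k^{2m}\{g(\omega_k)+\sigma^2/D\}}. \tag{2}$$

When $g=0$, this reduces to

$$\tau_n=c_m\,Dh^{2m}/\sigma^2,\qquad c_m=2\zeta(2m)/(2\pi)^{2m}.$$

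For $0<\tau<\infty$, let $T_\tau\beta$ be the minimizer, and $E_\tau(\beta)$ the minimum, of

$$\|\beta-f\|_H^2+\tau\int_0^1\{f^{(m)}(t)\}^2dt,\qquad f\in W^m,\quad \beta-f\in H. \tag{3}$$

For $\tau=\infty$, minimize the first term over $f\in\mathbb P$. For $\tau=0$, set $T_0\beta=\beta$ and $E_0=0$. The domain of $T_\tau$ is $\mathcal D_\tau=H+W^m$ for $\tau<\infty$, and $\mathcal D_\infty=H+\mathbb P$.

The unpenalized estimator with known covariance has expectation $\Pi\beta_j$. Our main theorem identifies its limit.

**Theorem 1 (Hidden roughness penalty).** *Assume Conditions 2 and 3.*

*(a) If $\tau_n\to\tau\in[0,\infty]$ and $\beta\in\mathcal D_\tau$, then, uniformly on $[0,1]$,*
$$P\beta\to\beta,\qquad \Pi\beta\to T_\tau\beta .$$

*(b) If $\beta\in H+\mathbb P$ and $\beta\notin\mathbb P$, then $\Pi\beta\to\beta$ if and only if $\tau_n\to0$.*

*(c) If $g(\omega)=O(|\omega|^{-2m})$, $\tau_n\to0$ and $\beta\in W^m$, then, uniformly in $t$,*
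$$\Pi\beta(t)=P\beta(t)-\tau_n\langle\beta^{(m)},G_t^{(m)}\rangle+o(\tau_n).$$

The weight $\tau_n$ depends on $n$ only through $K$ and $D$. Collecting more curves does not reduce it, and refining the grid increases it. When $\tau_n\to\infty$, the expected cubic spline fit to any $\beta\in H$ converges to a single cubic polynomial, although the number of knots diverges.

In the setting of part (c), $\tau_n\asymp DK^{-2m}$, whereas $\|P\beta-\beta\|=O(K^{-m})$. Unless its coefficient vanishes, the covariance-dependent bias therefore dominates once $D\gg K^m$.

The same quantity governs the gain in efficiency.

**Theorem 2 (Variance reduction requires bias).** *Under Conditions 2 and 3, if $\tau_n\to\tau\in[0,\infty]$, then*

$$E\|Pe_1\|_D^2\to\int_0^1G(t,t)\,dt,\qquad E\|\Pi e_1\|_D^2\to\int_0^1\{G(t,t)-E_\tau(G_t)\}\,dt .$$

*The limits agree if and only if $\tau=0$ or $H\subset\mathbb P$.*

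Multiplied by $(\Lambda_n^{-1})_{jj}/n$, these expectations are the grid-averaged variances of the two unpenalized estimators of $\beta_j$. Pre-whitening thus improves this variance to first order exactly when it is inconsistent for some coefficient function in $H$.

### 2.3 Properties of the pre-whitened group MCP estimator

We say that *the predictors act through the principal components* if

$$G(s,t)=\sum_{l=1}^L\psi_l(s)\psi_l(t),\qquad \beta_j\in\operatorname{span}(\psi_1,\dots,\psi_L)\ \text{ for all } j, \tag{4}$$

where $L<\infty$, $\psi_l\in W^m$, and $\psi_1^{(m)},\dots,\psi_L^{(m)}$ are linearly independent.

**Theorem 3 (Estimation and selection).** *Assume Conditions 1–4, $M=\Sigma$, $\tau_n\to\tau$ and $\beta_j\in\mathcal D_\tau$ for all $j$.*

*(a) $\|\hat\beta_j-T_\tau\beta_j\|\to0$ in probability for each $j$.*

*(b) If $\tau<\infty$, the correct predictors are selected with probability tending to one.*

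*(c) Under (4), if $\mu^2\tau_n\to\infty$, no predictor is selected with probability tending to one.*

*(d) Up to an additive constant, (1) depends on the responses only through the unpenalized estimator. Under (4), if $\tau_n/n\to\infty$, the total variation distance between the law of that estimator and its law when $\beta_1=\dots=\beta_p=0$ tends to zero.*

Selection survives a bounded hidden penalty even when estimation does not. In case (d), however, no deterministic choice of $\lambda$ can distinguish the true model from the empty one.

### 2.4 Iterative algorithm

Let $\hat\beta^{(0)}$ be the OLS spline estimator. For $k\ge0$, form the raw residual covariance

$$\hat\Sigma^{(k)}=\frac1n\sum_i\Big(y_i-\sum_jx_{ij}\hat\beta^{(k)}_j\Big)\Big(y_i-\sum_jx_{ij}\hat\beta^{(k)}_j\Big)^T,$$

and let $\hat\beta^{(k+1)}$ minimize (1) with $M=\hat\Sigma^{(k)}$. This is the raw-covariance algorithm of Chen et al., and $\hat\beta^{(1)}$ is their one-step estimator.

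Regard $\beta=(\beta_1,\dots,\beta_p)$ as a row vector. Let $V$ have entries $E_\tau(\beta_j,\beta_l)$, using the bilinear form associated with $E_\tau$, and put

$$A=\Lambda V(I+\Lambda V)^{-1}.$$

The eigenvalues of $A$ lie in $[0,1)$.

**Theorem 4 (Limit of every iterate).** *Assume Conditions 1–4 and $\sqrt n\lambda\to\infty$, which together imply $D/n\to0$. Suppose $\tau_n\to\tau$ and $\beta_j\in\mathcal D_\tau$ for all $j$. Define*

$$\beta^{[k]}=T_\tau\beta+(\beta-T_\tau\beta)A^k .$$

*(a) $\sup_{k\ge0}\max_j\|\hat\beta_j^{(k)}-\beta_j^{[k]}\|\to0$ in probability. Unless $T_\tau\beta=\beta$, the limiting excess prediction error*
$$\int_0^1(\beta^{[k]}-\beta)\Lambda(\beta^{[k]}-\beta)^T\,dt$$
*increases strictly with $k$, starting from zero.*

*(b) Under (4), if $\mu^2\tau_n\to\infty$, there is a constant $C$ such that, with probability tending to one, $\hat\beta^{(k)}=0$ for every $k\ge C\log n$.*

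Signal missed by one fit enters the residuals and is treated as noise by the next. With one predictor, model (4) and $\tau=\infty$, the loss is geometric:

$$\beta^{[k]}=\left(\frac{\Lambda\|\beta\|_H^2}{1+\Lambda\|\beta\|_H^2}\right)^k\beta .$$

For cubic splines, part (b) applies, for example, when $K\asymp n^{1/9}$, $D\asymp n^{0.95}$ and $\lambda=n^{-0.48}$.

### 2.5 Projecting before whitening

A remedy is to reduce each curve to its OLS spline coefficients, and then whiten those coefficients by their $K\times K$ residual covariance. This is the unweighted reduction of Potthoff & Roy (1964). In (1), it amounts to taking

$$M=P\hat\Sigma^{(0)}P+I-P, \tag{5}$$

whose population version is $M_0=P\Sigma P+I-P$.

**Proposition 1 (Consistency without loss of signal).** *Assume Conditions 1–4.*

*(a) If all $\beta_j\in W^1$, the estimator based on (5) is consistent in $L^2$ and selects the correct predictors with probability tending to one. No restriction on $\tau_n$ or $D/n$ is needed.*

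*(b) If $\beta\in H$ and $\tau_n\to\tau$, then*
$$|P\beta|_{M_0}^2\to\|\beta\|_H^2,\qquad |\Pi\beta|_\Sigma^2\to\|\beta\|_H^2-E_\tau(\beta).$$

Up to a common design factor, the quantities in (b) are the noncentrality parameters of the two known-covariance Wald statistics for a predictor. Both statistics have $K$ degrees of freedom. In the limit, projecting first retains the entire whitened signal, while whitening first loses $E_\tau(\beta)$.

## 3 Application to two covariance models

### 3.1 Principal component covariances

Let $G$ be as in (4), and let $\Omega$ be the Gram matrix of the $\psi_l^{(m)}$. For any $\beta\in W^m$ and $0<\tau<\infty$, solving (3) gives

$$T_\tau\beta=\beta-\sum_la_l\psi_l,\qquad a=(\Omega+\tau^{-1}I)^{-1}\big(\langle\psi_l^{(m)},\beta^{(m)}\rangle\big)_{l=1}^L .$$

The bias is determined by a ridge regression of the $m$th derivative of $\beta$ on those of the principal components.

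The effect is not confined to large samples. If $L=1$ and $\beta$ is a multiple of $\psi_1$, Lemma 1 below gives the exact formula

$$\Pi\beta=\frac{P\beta}{1+D\|\psi_1-P\psi_1\|_D^2/\sigma^2}.$$

Suppose $D=100$ and the splines approximate $\psi_1$ with root mean squared error $\sigma/10$. The expected pre-whitened estimate is then half the expected OLS estimate, for every $n$.

### 3.2 Matérn covariances

Let $g(\omega)$ be a positive multiple of $(\kappa^2+\omega^2)^{-\nu-1/2}$, where $\kappa>0$ and $\nu\ge1/2$. Then $H\supset C^\infty[0,1]$, so Theorem 1(b) applies to every infinitely differentiable $\beta\notin\mathbb P$.

**Corollary 1 (Number of basis functions).** *Under Conditions 2 and 3, for such $g$ and $\beta$, $\Pi\beta\to\beta$ if and only if the requirement in Table I holds.*

**Table I.** Necessary and sufficient growth of the basis.

| Smoothness | For cubic splines | Requirement |
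|---|---|---|
| $\nu<m-1$ | $\nu<3$ | $K\to\infty$ |
| $\nu=m-1$ | $\nu=3$ | $K/\log D\to\infty$ |
| $m-1<\nu<m-\frac12$ | $3<\nu<3.5$ | $K/D^{(2\nu-2m+2)/(2\nu+1)}\to\infty$ |
| $\nu\ge m-\frac12$ | $\nu\ge3.5$ | $K/D^{1/(2m)}\to\infty$ |

## 4 Discussion

A spline basis that approximates the coefficient functions well may still be too small for pre-whitening. The relevant diagnostic is (2), which involves the grid and the measurement error. The collapse at $\tau=\infty$ resembles locking in finite element methods (Babuška & Suri, 1992), where a stiff constraint prevents an approximation space from using its degrees of freedom.

These results do not contradict the theorems of Chen et al. (2016), and we make no claim about the size of the effect in their data. Our analysis is restricted to a common grid, equally spaced knots, fixed $p$ and global minimizers. Theorem 4 treats the raw covariance estimate. Covariance estimates from smoothed principal component analysis need a separate treatment, since the smoother changes the high-order derivatives on which the bias depends.

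## Supporting information

Put $\varepsilon=\sigma^2/D$. Constants $C$ do not depend on $n$ and may change between lines. Inequalities are asserted for large $n$.

### S1 Preliminaries

**The space $H$.** The space of a sum of kernels is the sum of their spaces, with the minimal decomposition norm (Aronszajn, 1950). The space of $G_0$ consists of functions $E(\xi z_0)$ with $E\xi^2<\infty$, and embeds continuously in $W^m$. The stationary space consists of restrictions of functions $r$ on $\mathbb R$, with squared norm the minimum of $(2\pi)^{-1}\int|\hat r|^2/g$ over extensions. In S1 and S2, a hat denotes the Fourier transform.

Thus $H$ embeds continuously in $W^1$, and in $W^m$ if $g(\omega)=O(|\omega|^{-2m})$. Writing $G$ also for the integral operator, we have $\langle G\ell,u\rangle_H=\langle\ell,u\rangle$. Hence the functions $G\ell$ with $\ell\in C_c^\infty(0,1)$ are dense in $H$. By Condition 3 they lie in $W^m$, so $H\cap W^m$ is dense in $H$.

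**Discretization.** The Cauchy–Schwarz inequality on each grid cell gives

$$\big|\|f\|_D-\|f\|\big|\le D^{-1}\|f'\|,\qquad f\in W^1. \tag{S1}$$

We use two standard facts (Schumaker, 2007). First, $\|s'\|\le Ch^{-1}\|s\|$ on $\mathbb S$. Second, for $l\in\{1,m\}$ and $f\in W^l$, some $s_0\in\mathbb S$ satisfies

$$\|f-s_0\|+h\|(f-s_0)'\|\le Ch^l\|f^{(l)}\|.$$

Since $Dh\to\infty$, it follows that $\|s\|_D/\|s\|\to1$ uniformly on $\mathbb S\setminus\{0\}$.

Let $d(f)$ and $d_D(f)$ be the distances from $f$ to $\mathbb S$ in the two norms. If $s$ is the best approximation to $f\in W^1$ in either norm, then $s-s_0$ is the corresponding projection of $f-s_0$. Hence $\|s-s_0\|\le Ch\|f'\|$, and so $\|f-s\|+h\|(f-s)'\|\le Ch\|f'\|$. Using (S1) and $\|v\|_\infty^2\le\|v\|^2+2\|v\|\|v'\|$, we obtain

$$\|Pf-f\|_\infty\le Ch^{1/2}\|f'\|,\qquad |d_D(f)-d(f)|\le CD^{-1}\inf_{s\in\mathbb S}\|(f-s)'\|. \tag{S2}$$

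The infimum is allowed because subtracting a spline changes neither distance.

**Lemma 1.** *The quadratic form $E_n(\beta)=|\beta-\Pi\beta|_\Sigma^2$ satisfies*

$$E_n(\beta)=\min_{u\in H}\{\|u\|_H^2+\varepsilon^{-1}d_D(\beta-u)^2\}. \tag{S3}$$

*If $u_n$ is the minimizer, then $\Pi\beta=P(\beta-u_n)$.*

*Proof.* The kernel ridge regression identity (see Wahba, 1990) states that

$$|f|_\Sigma^2=\min_{u\in H}\{\|u\|_H^2+\varepsilon^{-1}\|f-u\|_D^2\}.$$

Take $f=\beta-s$ and minimize over $s\in\mathbb S$ and $u\in H$ in both orders. ∎

Problem (3) seeks the element of least norm in the closed affine subspace $\{(u,\tau^{1/2}(\beta-u)^{(m)})\}$ of $H\times L^2$. For $\tau=\infty$, use $\{u\in H:\beta-u\in\mathbb P\}$ instead. Thus $T_\tau$ is well defined and linear, and $E_\tau$ is a quadratic form. The associated bilinear forms satisfy

$$E_n(\beta,v)=\langle u_n,v\rangle_H,\qquad E_\tau(\beta,v)=\langle\beta-T_\tau\beta,v\rangle_H,\qquad v\in H. \tag{S4}$$

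Indeed, using $u_n+xv$ in (S3) gives $E_n(\beta+xv)\le E_n(\beta)+2x\langle u_n,v\rangle_H+x^2\|v\|_H^2$ for all real $x$, so the linear terms agree. The same argument applies to $E_\tau$.

### S2 Convergence of the quadratic forms

**Lemma 2.** *Assume Conditions 2 and 3.*

*(i) For $f\in W^m$, $E_n(f)\le C\tau_n\|f^{(m)}\|^2$. If $\tau_n\to0$, then $E_n(f)/\tau_n\to\|f^{(m)}\|^2$.*

*(ii) If $\tau_n\to\tau$ and $\beta\in\mathcal D_\tau$, then $E_n(\beta)\to E_\tau(\beta)$.*

The upper bound adapts the aliasing analysis of spline approximation (for example, Blu & Unser, 1999). The lower bound borrows the oscillating test function idea from homogenization.

*Proof.* **Step 1: removing the grid.** Define $\bar E_n$ by replacing $d_D$ with $d$ in (S3). Insert the minimizer for the smaller of $E_n(\beta)$ and $\bar E_n(\beta)$ into the other problem. By (S2) and the embedding of $H$ in $W^1$,

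$$|E_n(\beta)^{1/2}-\bar E_n(\beta)^{1/2}|\le CD^{-1/2}\Big\{\bar E_n(\beta)^{1/2}+\inf_{s\in\mathbb S}\|(\beta-s)'\|\Big\}.$$

The infimum is bounded for $\beta\in W^1$, and is at most $Ch^{m-1}\|\beta^{(m)}\|$ for $\beta\in W^m$. The term $k=1$ of (2) gives $\tau_n\ge C^{-1}h^{2m}/(h^2+D^{-1})$. Therefore

$$D^{-1}h^{2m-2}/\tau_n\le C\{D^{-1}+(Dh)^{-2}\}\to0,$$

and it suffices to prove the lemma for $\bar E_n$.

Put $\rho(\omega)=\omega^{2m}\{g(\omega)+\varepsilon\}$ and $J=[-\pi/h,\pi/h]$, so that $\tau_n=\sum_{k\ne0}1/\rho(\omega_k)$. Condition 3 bounds the absolute derivative of $\log(g+\varepsilon)$ by $c/(1+|\omega|)$. Uniformly in $k\ne0$, the ratio $\rho(\omega_k+x)/\rho(\omega_k)$ therefore has three properties:

- **(R1)** It lies in $[C^{-1},C]$ for $x\in J$.
- **(R2)** It tends to one for each fixed $x$.
- **(R3)** It is at most $C(1+|x|)^C$ for all real $x$.

**Step 2: upper bound.** Given $f\in W^m$, let $F=f^{(m)}1_{[0,1]}$. Let $F^\#$ be the $2\pi/h$-periodic function that equals $\hat F$ on $J$. Define a real function $r$ by

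$$\hat r(\omega)=\{\hat F(\omega)-F^\#(\omega)\}/(i\omega)^m .$$

This transform vanishes on $J$ and belongs to $L^1\cap L^2$. The inverse transform of $F^\#$ is a sum of point masses on $h\mathbb Z$. On $(0,1)$, the distribution $(f-r)^{(m)}$ is thus a combination of point masses at the knots, so $f-r\in\mathbb S$.

By (R1), (R2) and dominated convergence,

$$\frac1{2\pi}\int_{J^c}\frac{|F^\#|^2}{\rho}=\frac1{2\pi}\int_J|\hat F(x)|^2\sum_{k\ne0}\frac{1}{\rho(\omega_k+x)}\,dx=\tau_n\{\|f^{(m)}\|^2+o(1)\}.$$

Also, (R1) gives $1/\rho\le C\tau_n$ on $J^c$, so $\int_{J^c}|\hat F|^2/\rho=o(\tau_n)$. Consequently,

$$I_n:=\frac1{2\pi}\int\frac{|\hat r|^2}{g+\varepsilon}=\tau_n\{\|f^{(m)}\|^2+o(1)\},\qquad I_n\le C\tau_n\|f^{(m)}\|^2 .$$

Split $r=r_1+r_2$, where $\hat r_1=\hat r\,g/(g+\varepsilon)$. After restriction to $[0,1]$,

$$\|r_1\|_H^2+\varepsilon^{-1}\|r_2\|^2\le I_n .$$

Since $f-r_1-r_2\in\mathbb S$, we have $\bar E_n(f)\le I_n$. This proves the upper bounds in (i).

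Now let $\tau<\infty$ and $\beta=u+f$ with $u\in H$. The functions $r_1$ are bounded in $H$, and $\|r_1\|^2\le I_n\sup_{J^c}g\to0$. They therefore tend weakly to zero in $H$, and

$$\bar E_n(\beta)\le\|u+r_1\|_H^2+\varepsilon^{-1}\|r_2\|^2\le\|u\|_H^2+\tau\|f^{(m)}\|^2+o(1).$$

Taking the infimum over decompositions gives $\limsup\bar E_n(\beta)\le E_\tau(\beta)$. For $\tau=0$, this uses the density of $H\cap W^m$ in $H$. For $\tau=\infty$, the same bound follows directly from $\mathbb P\subset\mathbb S$.

**Step 3: test functions.** If $a\in L^2$ is orthogonal to $\mathbb S$, then

$$\bar E_n(\beta)\ge2\langle a,\beta\rangle-\langle a,Ga\rangle-\varepsilon\|a\|^2. \tag{S5}$$

To see this, write $\langle a,\beta\rangle=\langle Ga,u\rangle_H+\langle a,\beta-u-s\rangle$ and apply Young's inequality to each term.

Fix $\varphi\in C_c^\infty(0,1)$ and define

$$\alpha_k=\frac1{\tau_n\rho(\omega_k)},\qquad q(t)=\sum_{k\ne0}\alpha_ke^{i\omega_kt},\qquad w=\varphi(1-q),\qquad a_n=w^{(m)}.$$

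The $\alpha_k$ are positive, symmetric and sum to one. Hence $q$ is real and $h$-periodic, has mean zero, satisfies $|q|\le1$, and equals one at every knot. It is locally in $W^m$ because $\rho(\omega)\ge\varepsilon\omega^{2m}$.

For $s\in\mathbb S$,

$$\langle a_n,s\rangle=(-1)^{m-1}\langle w',s^{(m-1)}\rangle=0,$$

since $s^{(m-1)}$ is constant between knots and $w$ vanishes at them. Moreover, $|w|\le2|\varphi|$ and $w\to\varphi$ weakly in $L^2$. It follows that

$$\langle a_n,f\rangle\to\langle\varphi^{(m)},f\rangle,\qquad f\in W^m. \tag{S6}$$

By dominated convergence, we also have $\langle a_n,G_0a_n\rangle=E\langle w,z_0^{(m)}\rangle^2\to\langle\varphi^{(m)},G_0\varphi^{(m)}\rangle$.

The remaining part of $\langle a_n,Ga_n\rangle+\varepsilon\|a_n\|^2$ is $(2\pi)^{-1}\int|\hat w|^2\rho$. Set $b_0=1$ and $f_0=|\hat\varphi|\rho^{1/2}$, and for $k\neq0$ set

$$b_k=\alpha_k\rho(\omega_k)^{1/2},\qquad f_k(\omega)=|\hat\varphi(\omega-\omega_k)|\{\rho(\omega)/\rho(\omega_k)\}^{1/2}.$$

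Then $|\hat w|\rho^{1/2}\le\sum_kb_kf_k$ and $\sum_{k\ne0}b_k^2=1/\tau_n$. The rapid decay of $\hat\varphi$ and (R3) give $f_k(\omega)\le C(1+|\omega-\omega_k|)^{-2}$ for all $k$, with $C$ depending on $\varphi$. Thus $\int f_kf_l\le Ch^2/(k-l)^2$ for $k\ne l$, and

$$\int|\hat w|^2\rho\le\sum_kb_k^2\Big(\int f_k^2+Ch^2\Big).$$

By (R2) and dominated convergence, $(2\pi)^{-1}\int f_k^2\to\|\varphi\|^2$ uniformly in $k\ne0$. Also, $(2\pi)^{-1}\int f_0^2$ tends to the stationary part of $\langle\varphi^{(m)},G\varphi^{(m)}\rangle$. We have proved

$$\langle a_n,Ga_n\rangle+\varepsilon\|a_n\|^2\le\|G\varphi^{(m)}\|_H^2+o(1)+\frac{\|\varphi\|^2+o(1)}{\tau_n}. \tag{S7}$$

**Step 4: lower bound.** If $\tau_n\to0$, take $a=\tau_na_n$ in (S5). By (S6) and (S7),

$$\liminf\bar E_n(f)/\tau_n\ge2(-1)^m\langle\varphi,f^{(m)}\rangle-\|\varphi\|^2 .$$

The supremum over $\varphi$ is $\|f^{(m)}\|^2$, which completes (i).

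In (ii), only $\tau>0$ remains. Then (S7) shows that $Ga_n$ is bounded in $H$. Since $H\cap W^m$ is dense in $H$, (S6) extends to $H+W^m$. Taking $a=a_n$ in (S5) gives

$$\liminf\bar E_n(\beta)\ge E_*:=\sup_\varphi\{2\langle\varphi^{(m)},\beta\rangle-\|G\varphi^{(m)}\|_H^2-\tau^{-1}\|\varphi\|^2\}.$$

Step 2 shows that $E_*<\infty$. By homogeneity, the map

$$(G\varphi^{(m)},\tau^{-1/2}\varphi)\mapsto\langle\varphi^{(m)},\beta\rangle$$

is a well-defined linear functional of norm at most $E_*^{1/2}$ on a subspace of $H\times L^2$. The Riesz theorem supplies $(u,v)$ with $\|u\|_H^2+\|v\|^2\le E_*$ and

$$\langle\varphi^{(m)},\beta-u\rangle=\tau^{-1/2}\langle\varphi,v\rangle\quad\text{for all }\varphi .$$

Hence $(\beta-u)^{(m)}=(-1)^m\tau^{-1/2}v$, which for $\tau=\infty$ says that $\beta-u\in\mathbb P$. In either case $E_\tau(\beta)\le E_*$. ∎

### S3 Proofs of Theorems 1 and 2 and Corollary 1

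**Theorem 1.** (a) By (S4), Lemma 2(ii) and polarization,

$$u_n(t)=E_n(\beta,G_t)\to E_\tau(\beta,G_t)=\beta(t)-T_\tau\beta(t).$$

Since $\|u_n\|_H^2\le E_n(\beta)$, the sequence is bounded in $W^1$, so the convergence is uniform. Now apply $\Pi\beta=P(\beta-u_n)$ and (S2).

(b) Suppose $T_\tau\beta=\beta$ for some $\tau>0$. If $\tau=\infty$, then $\beta\in\mathbb P$. If $\tau<\infty$, then $\beta\in W^m$, and the first-order condition in (3) gives $\langle\beta^{(m)},v^{(m)}\rangle=0$ for all $v\in H\cap W^m$. Choosing $v$ with $\beta-v\in\mathbb P$ again gives $\beta\in\mathbb P$. The claim follows by applying (a) along subsequences on which $\tau_n$ converges in $[0,\infty]$.

(c) Here $H$ embeds in $W^m$. By (S4), the Cauchy–Schwarz inequality and Lemma 2(i),

$$\|u_n\|_H^2=E_n(\beta,u_n)\le C\tau_n\|\beta^{(m)}\|\,\|u_n\|_H .$$

Thus $u_n/\tau_n$ is bounded in $H$. Its value at $t$ is $E_n(\beta,G_t)/\tau_n$, which tends to $\langle\beta^{(m)},G_t^{(m)}\rangle$. The convergence is again uniform, and (S2) completes the proof. ∎

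**Theorem 2.** Since $\Pi\Sigma\Pi^T=\Pi\Sigma$,

$$E\|\Pi e_1\|_D^2=D^{-1}\sum_d(\Pi G_{t_d})(t_d)+\sigma^2K/D .$$

Lemma 1, (S2) and $E_n(v)\le\|v\|_H^2$ show that the operators $\Pi:H\to C[0,1]$ are uniformly bounded. The convergence in Theorem 1(a) is therefore uniform over the compact set $\{G_t:0\le t\le1\}\subset H$. By (S4), $(T_\tau G_t)(t)=G(t,t)-E_\tau(G_t)$, which is continuous in $t$. This gives the second limit, and the first follows in the same way. For $\tau>0$, $E_\tau(G_t)=0$ exactly when $G_t\in\mathbb P$. ∎

**Corollary 1.** With $r=\nu+1/2$,

$$\tau_n\asymp\sum_{k\ge1}\min\{(kK)^{2r-2m},\,D(kK)^{-2m}\}.$$

If $r<m-1/2$, the sum is $O(K^{2r-2m})\to0$. If $r\ge m$, it lies between $\min(1,DK^{-2m})$ and $CDK^{-2m}$.

For $m-1/2\le r<m$, put $K_*=D^{1/(2r)}$. Along a subsequence with $K\ge K_*$, the sum is $O(K^{2r-2m})\to0$ and the stated requirement holds. When $K<K_*$, splitting the sum at $K_*/K$ gives

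$$\tau_n\asymp\begin{cases}K^{-1}\{1+\log(K_*/K)\},&r=m-1/2,\\ K^{-1}K_*^{2r-2m+1},&r>m-1/2.\end{cases}$$

Theorem 1(b) now gives Table I. ∎

### S4 Proofs of Theorem 3 and Proposition 1

Let $\tilde\beta$ be the $D\times p$ matrix of pointwise OLS estimates. For a $D\times p$ matrix $F$, put

$$[F]_M^2=\operatorname{tr}(\Lambda_nF^TM^{-1}F),\qquad [F]_D^2=D^{-1}\operatorname{tr}(\Lambda_nF^TF).$$

We will repeatedly use

$$\|f\|_D^2\le D^{-1}\operatorname{tr}(M)\,|f|_M^2. \tag{S8}$$

After division by $n$ and removal of a constant, (1) becomes

$$\tfrac12[F-U]_M^2+\sum_jp_\mu(\sqrt D\|B_j\|_2),\qquad U=\Pi_M\tilde\beta,$$

where the columns of $F$ are the candidate splines.

**Lemma 3.** *Suppose the eigenvalues of $M$ exceed a fixed positive constant. There is a constant $\eta>0$ such that, for large $n$, every global minimizer $F$ has the following properties.*

*(i) $[F-U]_M\le(p\gamma)^{1/2}\mu$.*

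*(ii) $[F]_M\le[U]_M$.*

*(iii) If each $j$ satisfies either $|U_j|_M\le\eta\mu$ or $|U_j|_M\ge\mu/\eta$, then $F_j\ne0$ exactly for indices of the second kind.*

*Proof.* Each penalty is at most $\gamma\mu^2/2$, so comparison with $U$ proves (i). Replacing $F$ by $xF$, $0<x<1$, cannot increase the penalty. The derivative of $[xF-U]_M^2$ at $x=1$ is therefore non-positive, and the Cauchy–Schwarz inequality gives (ii).

For (iii), the B-splines are non-negative, sum to one and have integrals at most $h$. Hence $|F_j|_M^2\le CDh\|B_j\|_2^2\le D\|B_j\|_2^2$, and the $j$th penalty is at least $p_\mu(|F_j|_M)$.

For small $\eta$, part (i) gives $|F_j|_M>\gamma\mu$ at indices of the second kind, so these penalties take their maximal value. Compare $F$ with the matrix obtained from $U$ by setting all other columns to zero. This gives $[F-U]_M\le C\eta\mu$, and hence $|F_j|_M\le C\eta\mu$ at indices of the first kind. Setting such a column of $F$ to zero increases the quadratic term by at most $C\eta\mu|F_j|_M$. It decreases the penalty by at least $\mu|F_j|_M/2$. For small $\eta$, that column must already be zero. ∎

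**Theorem 3.** With $M=\Sigma$, the variable $|U_j-\Pi\beta_j|_\Sigma^2$ is distributed as $(\Lambda_n^{-1})_{jj}\chi_K^2/n$, and so is $o_p(\mu^2)$. Part (a) follows from Lemma 3(i), (S8) and Theorem 1.

For (b), $T_\tau$ is injective when $\tau<\infty$. This is clear for $\tau=0$. For $\tau>0$, $T_\tau\beta=0$ implies that $\beta\in H$, and the first-order condition makes $\beta$ orthogonal to the dense subspace $H\cap W^m$. By (S8), $|\Pi\beta_j|_\Sigma$ is thus bounded away from zero whenever $\beta_j\ne0$. Lemma 3(iii) applies.

For (c) and (d), we use

$$d_D(f)^2/(c_mh^{2m})\to\|f^{(m)}\|^2,\qquad f\in W^m,$$

where the constant is that of Barrow & Smith (1978). For $d(f)$, which depends on neither $D$ nor $G$, this follows from Steps 2–4 of Lemma 2 with $G=0$ and $D=K^2$. By (S2), $d_D(f)-d(f)=o(h^m)$.

Under (4), let $Q_n$ be $\varepsilon^{-1}$ times the Gram matrix of the $\psi_l-P\psi_l$ in $\|\cdot\|_D$. Then $Q_n=\tau_n\{\Omega+o(1)\}$, with $\Omega$ positive definite. If $\beta_j=\sum_l\theta_l\psi_l$, then (S3) gives

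$$E_n(\beta_j)=\theta^T\theta-\theta^T(I+Q_n)^{-1}\theta.$$

Since $|\beta_j|_\Sigma^2\le\|\beta_j\|_H^2=\theta^T\theta$,

$$|\Pi\beta_j|_\Sigma^2=|\beta_j|_\Sigma^2-E_n(\beta_j)\le\theta^T(I+Q_n)^{-1}\theta=O(\tau_n^{-1}). \tag{S9}$$

Lemma 3(iii) now proves (c). The Kullback–Leibler divergence between the two Gaussian laws of $U$ in (d) is $n[\Pi\beta]_\Sigma^2/2=O(n/\tau_n)$. Pinsker's inequality proves (d). ∎

Let $S$ be the residual covariance from pointwise OLS, with divisor $n$. Then $nS$ is Wishart with $n-p$ degrees of freedom and scale $\Sigma$. We use the following standard bound (Vershynin, 2018, Theorem 4.6.1). A Wishart matrix with identity scale, $N$ degrees of freedom and dimension $N_0\le N$, divided by $N$, differs from the identity by $O_p(\sqrt{N_0/N})$ in operator norm.

**Proposition 1.** (a) We have $P\hat\Sigma^{(0)}P=PSP$, and Condition 4 gives $K/n\to0$. The Wishart bound on $\mathbb S$ shows that $M_0/2\preceq M\preceq2M_0$ with probability tending to one. Since $M$ commutes with $P$, we have $\Pi_M=P$. Furthermore, $|P(\tilde\beta_j-\beta_j)|_{M_0}^2=O_p(K/n)=o_p(\mu^2)$. Apply (S2), (S8) and Lemma 3.

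(b) We have

$$|P\beta|_{M_0}^2=\sup_{s\in\mathbb S}\{2D^{-1}s^T\beta-D^{-2}s^T\Sigma s\}\le|\beta|_\Sigma^2\le\|\beta\|_H^2 .$$

For $s=P\ell$ with $\ell\in C_c^\infty(0,1)$, the expression in braces tends to $2\langle G\ell,\beta\rangle_H-\|G\ell\|_H^2$. Its supremum over $\ell$ is $\|\beta\|_H^2$. Thus both $|P\beta|_{M_0}^2$ and $|\beta|_\Sigma^2$ tend to $\|\beta\|_H^2$. Subtracting $E_n(\beta)$ and using Lemma 2 finishes the proof. ∎

### S5 Proof of Theorem 4

The bounds below hold simultaneously for all $k$, on events whose probabilities tend to one.

**Step 1: the unpenalized fixed point.** Put $\delta=\sqrt{D/n}=o(\mu)$. The Wishart bound gives $\|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|_{\rm op}=O_p(\delta)$. Also $|\tilde\beta_j-\beta_j|_\Sigma=O_p(\delta)$.

Let $v=\beta_j-\Pi\beta_j$ and $s=\Pi_Sv$. Because $s^T\Sigma^{-1}v=0$,

$$|s|_S^2=s^T(S^{-1}-\Sigma^{-1})v\le O_p(\delta)\,|s|_\Sigma\,E_n(\beta_j)^{1/2}.$$

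Lemma 2 shows that $E_n(\beta_j)$ is bounded. Define $Z=\Pi_S\tilde\beta$, the growth curve estimator of Khatri (1966), and $R=\tilde\beta-Z$. We obtain

$$[Z-\Pi\beta]_\Sigma=O_p(\delta),\qquad V_n:=R^TS^{-1}R\to V\ \text{ in probability}. \tag{S10}$$

**Step 2: an exact recursion.** Put $\Delta_k=\hat\beta^{(k)}-Z$ and $A_n=\Lambda_nV_n(I+\Lambda_nV_n)^{-1}$. Then

$$\hat\Sigma^{(k)}=S+(R-\Delta_k)\Lambda_n(R-\Delta_k)^T .$$

The columns of $S^{-1}R$ are orthogonal to $\mathbb S$ on the grid, so $\Delta_k^TS^{-1}R=0$. Direct multiplication gives

$$\hat\Sigma^{(k)}S^{-1}R(I+\Lambda_nV_n)^{-1}=R-\Delta_kA_n=\tilde\beta-(Z+\Delta_kA_n).$$

These are the normal equations for projecting $\tilde\beta$ onto $\mathbb S$ with covariance $\hat\Sigma^{(k)}$. The unpenalized update is therefore $U^{(k)}=Z+\Delta_kA_n$. Since $\hat\Sigma^{(k)}\succeq S\succeq\sigma^2I/2$, Lemma 3(i) yields

$$\Delta_{k+1}=\Delta_kA_n+\xi_k,\qquad [\xi_k]_{\hat\Sigma^{(k)}}\le C\mu. \tag{S11}$$

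The matrix $\Lambda_n^{-1/2}A_n\Lambda_n^{1/2}$ is symmetric, with eigenvalues in $[0,\varrho]$ for a constant $\varrho<1$. Right multiplication by $A_n$ thus contracts both $[\cdot]_D$ and $[\cdot]_S$ by the factor $\varrho$.

**Step 3: part (a).** We have $D^{-1}\operatorname{tr}\hat\Sigma^{(k)}\le C(1+[\Delta_k]_D^2)$. By (S8), $[\xi_k]_D\le C\mu(1+[\Delta_k]_D)$. Theorem 1 and (S10) show that $\Delta_0=P\tilde\beta-Z\to\beta-T_\tau\beta$ in $L^2$, in probability.

As $\mu\to0$, induction in (S11) gives first $\sup_k[\Delta_k]_D\le C$, and then

$$\sup_k[\Delta_k-\Delta_0A_n^k]_D\le C\mu .$$

The powers of $A_n$ and $A$ decay geometrically and $A_n\to A$, so $\sup_k\|A_n^k-A^k\|_{\rm op}\to0$ in probability. This proves the uniform convergence.

Let $(a_l,v_l)$ be orthonormal eigenpairs of $\Lambda^{-1/2}A\Lambda^{1/2}$. The limiting excess prediction error equals

$$\sum_l(1-a_l^k)^2\,\|(\beta-T_\tau\beta)\Lambda^{1/2}v_l\|^2 .$$

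If $a_l=0$, then $E_\tau(\beta\Lambda^{1/2}v_l)=0$, and the corresponding norm vanishes. Every term with a non-zero norm therefore has $0<a_l<1$ and increases strictly with $k$.

**Step 4: part (b).** By (S9) and (S10), $[Z]_S=o_p(\mu)$. Write $d_k=[\Delta_k]_S$. For $s\in\mathbb S$, put $b=\Delta_k^TS^{-1}s$. The Woodbury identity and $R^TS^{-1}s=0$ give

$$|s|_{\hat\Sigma^{(k)}}^2=|s|_S^2-b^T(\Lambda_n^{-1}+V_n+\Delta_k^TS^{-1}\Delta_k)^{-1}b .$$

Dropping $V_n$ can only decrease the right-hand side, and turns it into $|s|^2_{S+\Delta_k\Lambda_n\Delta_k^T}$. Since $S+\Delta_k\Lambda_n\Delta_k^T\preceq(1+d_k^2)S$,

$$|s|_{\hat\Sigma^{(k)}}\le|s|_S\le(1+d_k)|s|_{\hat\Sigma^{(k)}}. \tag{S12}$$

Together with (S11), this gives $d_{k+1}\le(\varrho+C\mu)d_k+C\mu$. We have $d_0\le C\sqrt D$ and $\sqrt D/\mu=1/\lambda\le\sqrt n$. Hence $d_k\le C\mu$, and so $[\hat\beta^{(k)}]_S\le C\mu$, for all $k\ge C\log n$.

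For these $k$, use Lemma 3(ii), (S12) and $U^{(k)}=\hat\beta^{(k)}A_n+Z(I-A_n)$ to obtain

$$[\hat\beta^{(k+1)}]_S\le(1+C\mu)[U^{(k)}]_S\le(1+C\mu)\{\varrho[\hat\beta^{(k)}]_S+[Z]_S\}.$$

After a further $\lceil\log n\rceil$ steps, $[U^{(k)}]_{\hat\Sigma^{(k)}}\le[U^{(k)}]_S=o_p(\mu)$ uniformly in $k$. By Lemma 3(iii), every subsequent iterate is exactly zero. ∎
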